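# ON THE ATTAINABLE ACCURACY OF MINIMAL RESIDUAL KRYLOV SUBSPACE METHODS WITH ILL-CONDITIONED POLYNOMIAL BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a minimal residual method for $Ax=b$ that works in precision $\varepsilon$ with a monomial, cyclic Newton or Chebyshev basis of the Krylov subspace. We determine the smallest residual that such a basis allows at every step, including the steps at which the basis is numerically rank deficient. We assume that $\|p(A)\|$ and $\|p(A)b\|$ are comparable with the maximum of the polynomial $p$ on a compact set $\Lambda$ that has no small components and does not contain or surround the origin. The basis determines a second set $K\supset\Lambda$, which is a disk, a lemniscate or an ellipse. Up to factors polynomial in the dimension and in the constants of the assumptions, the best residual after $n$ steps is $\varepsilon^{\Phi(n/\log(1/\varepsilon))}$, where $\Phi$ is given by an obstacle problem for $\Lambda$ and $K$. The exponent increases to the probability $\omega$ that a Brownian particle started at the origin leaves $K$ before it hits $\Lambda$. A damped least squares implementation attains this residual in floating point arithmetic. No method that knows $A$ only through normwise $\varepsilon$-accurate products with the basis vectors can guarantee a smaller one. Two bases with identical singular values can have $\omega\approx0.41$ and $\omega=1$.

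**Key words.** linear systems, least squares problems, minimal residual methods, Krylov bases, attainable accuracy, rounding errors, harmonic measure

**AMS subject classifications.** 65F10, 65F20, 65G50, 30C85

## 1. Introduction.

Let $A\in\mathbb C^{N,N}$ be nonsingular, $\|b\|=1$ and $x=A^{-1}b$. Starting from zero, a minimal residual (MR) method selects in step $n\le N$ the vector of $\mathcal K_n(A,b)=\operatorname{span}\{b,\dots,A^{n-1}b\}$ with the smallest residual $r_n$. An implementation has to choose a basis

$$Z_n=[z_0,\dots,z_{n-1}],\qquad z_j=\phi_j(A)b,\qquad \deg\phi_j=j, \tag{1.1}$$

and to solve the least squares (LS) problem

$$\|r_n\|=\min_t\|b-AZ_nt\|. \tag{1.2}$$

In exact arithmetic the choice is immaterial. Liesen, Rozložník and Strakoš [18] compared GMRES [26] with simpler GMRES [29]. They concluded that in finite precision the basis is decisive, and that accuracy lost through the basis is not recovered by a better orthogonalization. We study the quantitative question behind this conclusion: *how much accuracy does a given basis allow?*

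For the Arnoldi basis the answer is backward stability [9, 23]. Monomial [17], Newton [2] and Chebyshev [16] bases are much cheaper to generate, and they are used in $s$-step and sketched methods [6, 21]. Their condition numbers typically grow exponentially [3]. The rounding error analyses for general bases [15, 5, 6, 4] give upper bounds under an assumption of numerically full rank, and their main bounds are proportional to $\varepsilon\kappa(Z_n)$. Yet convergence has been observed to continue when $\kappa(Z_n)$ is of order $1/\varepsilon$ [12]. Burke, Carson and Ma [4] relate this, a posteriori, to the norm of the computed coefficient vector. We are not aware of an a priori description of this regime with matching lower bounds.

We give one in terms of two compact sets $\Lambda\subset K$. The set $\Lambda$ describes the problem, in the sense that $\|p(A)\|$ and $\|p(A)b\|$ are comparable with $\max_\Lambda|p|$. The set $K$ is the one on which the polynomials $\phi_j$, normalized on $\Lambda$, form a well conditioned basis. Under the precise assumptions of Sections 3 and 4, the best residual after $n$ steps is, up to polynomial factors,

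$$\varepsilon^{\Phi(n/L)},\qquad L\equiv\log(1/\varepsilon). \tag{1.3}$$

The concave function $\Phi$ first follows the exact arithmetic rate and then increases to a limit $\omega$. This limit is the harmonic measure, seen from the origin, of $\partial K\setminus\Lambda$ in $K\setminus\Lambda$. Thus, as $\varepsilon\to0$, *the basis delivers the fraction $\omega$ of the available digits*. If the origin is not an interior point of $K$, then $\omega=1$, however fast $\kappa(Z_n)$ grows.

The upper bound in (1.3) is proved for a damped version of (1.2). The lower bound holds for all methods that know $A$ only through its products with the basis vectors, when these have normwise errors of size $\varepsilon$, either adversarial or Gaussian. We do not optimize the polynomial factors, so our results determine exponents and not constants.

Section 2 gives two relations for damped LS residuals that hold for arbitrary bases. Section 3 solves the resulting polynomial approximation problem. Section 4 states the assumptions and verifies them for the standard bases and for some normal and nonnormal matrices. Section 5 proves (1.3) and discusses examples.

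We write $\|\cdot\|$ for the 2-norm, $\sigma_{min}(\cdot)$ for the smallest singular value and $\kappa(\cdot)$ for the condition number. For a polynomial $p$ we put $\|p\|_S=\max_S|p|$ and $p[\zeta,\xi]=(p(\zeta)-p(\xi))/(\zeta-\xi)$. The set of polynomials of degree at most $n$ with $p(0)=1$ is $\mathcal P_n$. Computed quantities carry bars, and $C$ denotes absolute constants.

## 2. Basic relations for the damped least squares residual.

In this section $Z=[z_0,\dots,z_{n-1}]$ is any matrix with nonzero columns, and $D=\operatorname{diag}(\|z_j\|)$. The columns may be linearly dependent. For $\mu>0$ we compute $AZ$, solve

$$\begin{bmatrix}AZ\\ \mu D\end{bmatrix}t\approx\begin{bmatrix}b\\0\end{bmatrix}\equiv\hat b \tag{2.1}$$

by Householder QR, and form $\bar x=\mathrm{fl}(Z\bar t)$.

We assume the standard model of floating point arithmetic without overflow or underflow. Let $B$ be the matrix in (2.1) multiplied from the right by $D^{-1}$. The error bounds for matrix products and for Householder LS solutions [13, Chapter 3 and Theorem 20.3] hold column by column. They give a number $\nu$, $1\le\nu\le CN^{5/2}$, such that $\bar y\equiv D\bar t$ minimizes $\|\hat b+\Delta b-(B+\Delta B)y\|$, where

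$$\|\Delta b\|\le\nu\varepsilon,\qquad \|\Delta B\|\le\nu\varepsilon(\|A\|+\mu),\qquad \|\bar x-Z\bar t\|\le\nu\varepsilon\|\bar y\|. \tag{2.2}$$

**THEOREM 2.1.** *Suppose that $\nu\varepsilon\le1/4$ and $\mu\ge4\nu\varepsilon\|A\|$. Then*

$$\|b-A\bar x\|\le4\min_t\left\{\|b-AZt\|^2+\mu^2\|Dt\|^2\right\}^{1/2}+5\nu\varepsilon. \tag{2.3}$$

*Proof.* Let $J(y)=\|\hat b-By\|$, and let $\tilde J$ be the perturbed functional. We have $\|\Delta B\|\le\mu/2$ and $\mu\|y\|\le J(y)$. Therefore $|\tilde J(y)-J(y)|\le\nu\varepsilon+J(y)/2$, and for every $y$

$$J(\bar y)\le2\tilde J(\bar y)+2\nu\varepsilon\le2\tilde J(y)+2\nu\varepsilon\le3J(y)+4\nu\varepsilon.$$

Finally, $\|b-A\bar x\|\le J(\bar y)+\nu\varepsilon\|A\|\|\bar y\|\le\frac54J(\bar y)$. □

Bounds of this type are familiar from approximation in frames [1], and the same damping is used for extrapolation methods in [27]. From now on we take $4\nu\varepsilon\|A\|\le\mu\le8\nu\varepsilon\|A\|_F$.

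The next theorem shows that a damped LS residual also limits what can be learned from the products $Az_j$.

**THEOREM 2.2.** *Let $Y=[ZD^{-1},\,AZD^{-1}/\|A\|]$ and*

$$d\equiv\min_{\alpha,t}\left\{\|x-\alpha b-Yt\|^2+\varepsilon^2\|t\|^2\right\}^{1/2}. \tag{2.4}$$

*For every $\gamma\in(0,1]$ there is a unitary matrix $Q$ with $Qb=b$ such that $A'=Q^*AQ$ satisfies*

$$\|A'-A\|\le2\gamma\|A\|,\qquad \|(A'-A)z_j\|\le2\gamma\varepsilon\|A\|\|z_j\|\quad\text{for all } j, \tag{2.5}$$

*while for every vector $y$*

$$\|b-Ay\|+\|b-A'y\|\ge\gamma d/\|A^{-1}\|. \tag{2.6}$$

*Proof.* We may assume $d>0$. Let $s=x-\alpha b-Yt$ at the minimizer. The normal equations give $b^*s=0$ and $Y^*s=\varepsilon^2t$, and hence $s^*x=d^2$. The vector $w=s/d$ therefore satisfies

$$\|w\|\le1,\qquad w^*b=0,\qquad \|Y^*w\|\le\varepsilon,\qquad w^*x=d.$$

Put $Q=I+(e^{i\vartheta}-1)ww^*/\|w\|^2$, where $|e^{i\vartheta}-1|=\gamma\|w\|$. Then $Q$ is unitary, $Qb=b$, and $\|(Q-I)v\|=\|(Q^*-I)v\|=\gamma|w^*v|$ for every $v$. The identity

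$$A'-A=Q^*A(Q-I)+(Q^*-I)A$$

gives (2.5). The solution of $A'x'=b$ is $x'=Q^*x$, so $\|x-x'\|=\gamma d$. Since $A$ and $A'$ have the same singular values, (2.6) follows from the triangle inequality. □

If the data are real and $N\ge2n+3$, then $Q$ can be taken real. One uses the rotation by $\vartheta$ in the plane spanned by $w$ and a vector orthogonal to $x$, $b$ and the columns of $Y$.

The problems $(A,b)$ and $(A',b)$ differ only by a unitary change of coordinates. Exact knowledge of the spectrum, of the exact MR polynomials, or of any other unitarily invariant quantity does not distinguish them. The vector $w$ comes from the relation between an LS residual and the first row of a generalized inverse [18, Theorem 2.1]. Two-point arguments are standard in optimal recovery [19], and rotations of the data are standard in lower bounds for Krylov methods [22].

## 3. A polynomial approximation problem on two sets.

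Let $\Lambda\subset K$ be nonempty compact subsets of $\mathbb C$ with connected complements. We collect all constants in one parameter $M\ge2$ and assume:

**(G)** $K\subset\{|\zeta|\le M\}$, $\operatorname{dist}(0,\Lambda)\ge1/M$, and every component of $\Lambda$ and of $K$ has diameter at least $1/M$.

The origin may belong to $K$. The minima in (2.3) and (2.4) will be reduced to

$$E_n\equiv\varepsilon+\min_{p\in\mathcal P_n}\left(\|p\|_\Lambda+\varepsilon\|p\|_K\right),\qquad 0<\varepsilon<1. \tag{3.1}$$

For $S\in\{\Lambda,K\}$ let $g_S$ be the Green function of the complement of $S$ with pole at infinity, extended by zero to $S$. We use standard facts of potential theory from [25]. In particular, if $u$ is subharmonic in $\mathbb C$, $u\le0$ on $S$ and $u(\zeta)\le\tau\log|\zeta|+O(1)$ at infinity, then $u\le\tau g_S$. For polynomials of degree at most $m$ this is the Bernstein–Walsh inequality $|p|\le\|p\|_Se^{mg_S}$.

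**LEMMA 3.1.** *Assume (G) and let $S\in\{\Lambda,K\}$. Then*

$$g_S(\zeta)\le4\sqrt{M\operatorname{dist}(\zeta,S)},\qquad e^{g_S(\zeta)}\le2+16M\operatorname{dist}(\zeta,S). \tag{3.2}$$

*For every polynomial $p$ of degree at most $m$ and every $\xi\in\mathbb C$,*

$$\|p[\cdot,\xi]\|_S\le110Mm^2\left(\|p\|_S+|p(\xi)|\right). \tag{3.3}$$

*Proof.* Let $\zeta\notin S$, and let $S_0$ be a component of $S$ nearest to $\zeta$. Then $g_S\le g_{S_0}$. Let $\psi$ map $\{|w|>1\}$ conformally onto the exterior of $S_0$, with $\psi(\infty)=\infty$, and write $\zeta=\psi(w)$. Thus $|w|=e^g$, where $g=g_{S_0}(\zeta)$. The capacity of $S_0$ is at least $1/(4M)$. Löwner's bound $|\psi'(w)|\ge\operatorname{cap}(S_0)(1-|w|^{-2})$ and Koebe's one-quarter theorem [24] give

$$\operatorname{dist}(\zeta,S)\ge\tfrac14(|w|-1)|\psi'(w)|\ge\frac{(|w|-1)^2}{16M|w|}=\frac{\sinh^2(g/2)}{4M}.$$

This implies both parts of (3.2).

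Put $\rho=1/(Mm^2)$ and $\tilde p=p-p(\xi)$. By (3.2), $|\tilde p|\le e^4\|\tilde p\|_S$ within distance $\rho$ of $S$. Hence $|p[\zeta,\xi]|\le2e^4\|\tilde p\|_S/\rho$ for $\zeta\in S$. This is immediate if $|\zeta-\xi|\ge\rho/2$. Otherwise it follows from the maximum principle on the disk of radius $\rho/2$ about $\xi$. □

For $\tau\ge0$ let $\mathcal U(\tau)$ be the set of subharmonic functions $u$ in $\mathbb C$ with

$$u\le0\ \text{ on }\Lambda,\qquad u\le1\ \text{ on }K,\qquad u(\zeta)\le\tau\log|\zeta|+O(1)\ \text{ at infinity}.$$

Equivalently, $u$ lies below the obstacle $\min\{\tau g_\Lambda,\,1+\tau g_K\}$. Define

$$\Phi(\tau)\equiv\min\Big\{1,\ \sup_{u\in\mathcal U(\tau)}u(0)\Big\}. \tag{3.4}$$

To pass from subharmonic functions to polynomials we use the standard construction based on Hörmander's estimate [14, Theorem 4.4.2]. If $\varphi$ is subharmonic in $\mathbb C$ and the right-hand side below is finite, then $\bar\partial v=f$ has a solution with

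$$\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-\varphi}. \tag{3.5}$$

The integrals are taken with respect to area.

**LEMMA 3.2.** *Assume (G). Let $n\ge1$, let $U$ be subharmonic with $0\le U\le ng_\Lambda$, and let $|\xi|\le M$ and $\rho=1/(Mn^2)$. Then there is a polynomial $P$ of degree at most $n$ with*

$$|P(\xi)|\ge e^{U(\xi)},\qquad |P(\zeta)|\le CM^7n^4\max_{|\zeta'-\zeta|\le3\rho}e^{U(\zeta')}\quad\text{for }|\zeta|\le M.$$

*Proof.* Let $\tilde U$ be the function $(1-1/n)U$, replaced by its Poisson integral in the disk $|\zeta-\xi|<\rho$. It is subharmonic, and

$$\tilde U(\xi)\ge U(\xi)-g_\Lambda(\xi),\qquad \tilde U(\zeta)\le\max_{|\zeta'-\zeta|\le2\rho}U(\zeta').$$

In that disk there is a holomorphic $F$ with $|F|=e^{\tilde U}$. Take a smooth cutoff $0\le\chi\le1$ supported in the disk, with $\chi=1$ for $|\zeta-\xi|\le\rho/2$ and $|\bar\partial\chi|\le C/\rho$. Apply (3.5) with

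$$f=F\bar\partial\chi,\qquad\varphi=2\tilde U+2\log|\zeta-\xi|.$$

The right-hand side of (3.5) is then at most $C\rho^{-2}$.

The function $P_0=\chi F-v$ is entire. Since $|\zeta-\xi|^{-2}$ is not integrable at $\xi$, we have $v(\xi)=0$ and $|P_0(\xi)|=e^{\tilde U(\xi)}$. Since $\tilde U\le(n-1)\log|\zeta|+O(1)$, the function $|P_0|^2|\zeta|^{-2n-4}$ is integrable near infinity. Hence $P_0$ is a polynomial of degree at most $n$.

The integral of $|P_0|^2e^{-2\tilde U}$ over $|\zeta|\le M+1$ is at most $CM^6\rho^{-2}$. The mean value inequality on disks of radius $\rho$ gives

$$|P_0(\zeta)|\le CM^3\rho^{-2}\max_{|\zeta'-\zeta|\le3\rho}e^{U(\zeta')},\qquad|\zeta|\le M.$$

Take $P=e^{g_\Lambda(\xi)}P_0$, and note that $e^{g_\Lambda(\xi)}\le CM^2$ by (3.2). □

**THEOREM 3.3.** *Assume (G). For all $n\ge1$ and $0<\varepsilon<1$,*

$$\varepsilon^{\Phi(n/L)}\le E_n\le CM^7n^4\,\varepsilon^{\Phi(n/L)}. \tag{3.6}$$

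*Proof.* Let $p\in\mathcal P_n$ and $\eta=\|p\|_\Lambda+\varepsilon\|p\|_K$. Then $u=L^{-1}\log(|p|/\eta)$ belongs to $\mathcal U(n/L)$, and $\eta=\varepsilon^{u(0)}$. Together with $E_n\ge\varepsilon$ this proves the lower bound.

Conversely, let $u\in\mathcal U(n/L)$. Apply Lemma 3.2 with $U=L\max\{u,0\}$ and $\xi=0$. By (3.2), we have $U\le7$ within distance $3\rho$ of $\Lambda$, and $U\le L+7$ within distance $3\rho$ of $K$. Thus $p=P/P(0)$ satisfies

$$\|p\|_\Lambda+\varepsilon\|p\|_K\le CM^7n^4\varepsilon^{u(0)}.$$

Optimizing over $u$ gives the upper bound. □

We next describe $\Phi$. Put $G\equiv\max_Kg_\Lambda$. If the origin is not an interior point of $K$, put $\omega\equiv1$. Otherwise let $\Omega$ be the component of $\operatorname{int}K\setminus\Lambda$ that contains the origin, and let $\omega$ be the harmonic measure of $\partial\Omega\setminus\Lambda$ in $\Omega$ at the origin. In both cases $\omega$ is the probability that Brownian motion started at the origin leaves the interior of $K$ before it hits $\Lambda$.

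**THEOREM 3.4.** *Assume (G). The function $\Phi$ is concave and nondecreasing, and*

$$\Phi(\tau)\le\tau g_\Lambda(0),\quad\text{with equality if and only if }\ \tau\max\{G,g_\Lambda(0)\}\le1. \tag{3.7}$$

*Moreover,*

$$\lim_{\tau\to\infty}\Phi(\tau)=\omega. \tag{3.8}$$

*If $0\notin K$, then $\Phi(\tau)=1$ for $\tau\ge1/g_K(0)$.*

*Proof.* The sets $\mathcal U(\tau)$ increase with $\tau$, and concavity follows by taking convex combinations. The last assertion holds because $\tau g_K\in\mathcal U(\tau)$.

The inequality in (3.7) follows from $u\le\tau g_\Lambda$. Under the stated condition, $u=\tau g_\Lambda$ gives equality. If $\tau g_\Lambda(0)>1$, the inequality is strict by (3.4). Now let $\tau G>1$. There is a closed disk outside $\Lambda$ on which $\tau g_\Lambda-1-\tau g_K\ge\eta$ for some $\eta>0$. For every $u\in\mathcal U(\tau)$, the function $\tau g_\Lambda-u$ is nonnegative and superharmonic outside $\Lambda$, and it is at least $\eta$ on this disk. Apply the minimum principle in a bounded subdomain of $\mathbb C\setminus\Lambda$ that contains the disk and the origin. It gives a positive lower bound for $\tau g_\Lambda(0)-u(0)$ that does not depend on $u$.

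It remains to prove (3.8) when $0\in K$. The two-constants theorem [25, Section 4.3] gives $\Phi(\tau)\le\omega$. For the converse let $K_\tau=\{\tau g_K<1\}$. Let $h_\tau$ be the continuous function that is zero on $\Lambda$, harmonic in $K_\tau\setminus\Lambda$, and equal to $\tau g_K$ outside $K_\tau$. It exists because the components of $\Lambda$ are nondegenerate and $\tau g_K-1$ is a barrier on $\partial K_\tau$.

By the maximum principle, $h_\tau\ge\tau g_K$, with equality on $\Lambda$ and outside $K_\tau$. Hence $h_\tau$ satisfies the local submean inequality everywhere, and $h_\tau\in\mathcal U(\tau)$. On $K$ the functions $h_\tau$ increase with $\tau$ to a lower semicontinuous limit $h$, with $0\le h\le1$.

We claim that $h(\xi)=1$ for $\xi\in\partial K\setminus\Lambda$. Let $\eta>0$ and $a=1/\operatorname{dist}(\xi,\Lambda)$. Since $K$ has connected complement, every real continuous function on $\partial K$ is a uniform limit of harmonic polynomials (the Walsh–Lebesgue theorem [10, Section II.3]). Choose a harmonic polynomial $H$ within $\eta$ of $1-2\eta-a|\zeta-\xi|$ on $\partial K$. The subharmonic function $H+a|\zeta-\xi|$ is then at most $1-\eta$ on $K$. Thus $H\le0$ on $\Lambda$, and $H\le1$ on the closure of $K_\tau$ for large $\tau$. For such $\tau$ we get $h_\tau(\xi)\ge H(\xi)\ge1-3\eta$, which proves the claim.

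The claim settles the case $0\in\partial K$. In the remaining case $1-h$ is harmonic in $\Omega$, lies between zero and one, and tends to zero at every point of $\partial\Omega\setminus\Lambda$. The two-constants theorem gives $h(0)\ge\omega$. □

Concavity, $\Phi(0)=0$ and (3.7) also give

$$\Phi((n+1)/L)\le\Phi(n/L)+g_\Lambda(0)/L. \tag{3.9}$$

The rate $g_\Lambda(0)$ is the classical one for exact arithmetic [8]. Without the restriction on the degree, (3.1) is the extremal problem of stabilized analytic continuation, where fractional powers of $\varepsilon$ are well known [20, 7, 28]. For monomials on an interval, a closely related regularized Chebyshev problem appears in [27]. Theorem 3.3 keeps the degree as a parameter and is uniform in $n$ and $\varepsilon$.

## 4. Bases and matrices.

We now relate $K$ to the basis and $\Lambda$ to the linear system. All assumptions remain valid when $M$ is increased.

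### 4.1. The basis.

Let $\phi_0=1$ and

$$\zeta\phi_{j-1}(\zeta)=\sum_{i=0}^jh_{ij}\phi_i(\zeta),\qquad h_{jj}\ne0,\quad j=1,\dots,n-1. \tag{4.1}$$

We assume:

**(B1)** $\max_j|t_j|\le M\|q\|_K$ for every $q=\sum_{j<n}t_j\phi_j$.

**(B2)** $\|\phi_j\|_K\le M$ and $\|\phi_j\|_\Lambda\ge1/M$ for $j<n$.

**PROPOSITION 4.1.** *Let $\Lambda$ be as in Section 3. In both cases below, (G), (B1) and (B2) hold with an $M$ independent of $n$.*

(i) *Cyclic Newton basis: $\phi_j=R^{-j}\prod_{i=1}^j(\zeta-\theta_i)$ with $\theta_{i+s}=\theta_i$. Here $R>0$ is chosen so that $\|\phi_s\|_\Lambda=1$, and $K=\{|\phi_s|\le1\}$. For $s=1$ this is a shifted monomial basis, and $K$ is a disk.*

(ii) *Chebyshev basis: $\phi_j=R^{-j}T_j((\zeta-c)/\ell)$. Here $K$ is the smallest filled ellipse with foci $c\pm\ell$ that contains $\Lambda$, possibly a segment, and $R|\ell|$ is the sum of its semiaxes.*

*Proof.* In both cases $K$ has connected complement and finitely many components, all nondegenerate. This gives (G).

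(i) On $\partial K$ we have $|\phi_{j+s}|=|\phi_j|\ne0$. Thus the $|\phi_j|$ are bounded above and below there, uniformly in $j$. Since $\Lambda$ meets $\partial K$, (B2) follows. The divided difference formula $t_j=(2\pi iR)^{-1}\oint_{\partial K}q/\phi_{j+1}\,d\zeta$ gives (B1).

(ii) With $\zeta=c+\ell(w+w^{-1})/2$ we have $\phi_j=R^{-j}(w^j+w^{-j})/2$. Hence $\|\phi_j\|_K\le1$, and Cauchy's estimate on $|w|=R$ gives $|t_j|\le2\|q\|_K$. If $R>1$, then $\Lambda$ meets $\partial K$, so $\|\phi_j\|_\Lambda\ge(1-R^{-2})/2$. If $R=1$, then $\Lambda$ contains a subinterval of $K$, so $\|\phi_j\|_\Lambda=1$ for all large $j$. □

In floating point arithmetic the recurrence (4.1) produces $\bar z_0=b$ and

$$A\bar z_{j-1}=\sum_{i=0}^jh_{ij}\bar z_i+f_j,\qquad \|f_j\|\le\nu\varepsilon\Big(\|A\|\|\bar z_{j-1}\|+\sum_{i<j}|h_{ij}|\|\bar z_i\|\Big). \tag{4.2}$$

The relations (2.2) and (4.2) are invariant under a rescaling of the individual basis polynomials. An implementation may therefore normalize the vectors as they are generated, as in the Appendix. It does not need to know $\Lambda$ or $R$.

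### 4.2. The linear system.

We assume:

**(A1)** $\|p(A)\|\le M\|p\|_\Lambda$ for all polynomials $p$.

**(A2)** $\|p\|_\Lambda\le M\|p(A)b\|$ for all $p$ of degree at most $n+1$.

Only the lower bounds need (A2). Applying (A1) to $\zeta$, and to polynomial approximations of $1/\zeta$ on $\Lambda$ (Runge's theorem), gives

$$\|A\|\le M^2,\qquad\|A^{-1}\|\le M^2. \tag{4.3}$$

For most right-hand sides, (A2) holds if approximate eigenvalues are dense enough along $\partial\Lambda$.

**PROPOSITION 4.2.** *Assume (G) and (A1). Let $m=n+1$, $0<\delta<1$, $\beta=(\delta/(N(m+1)))^{1/2}$ and*

$$\Sigma=\left\{\lambda\in\Lambda:\ \sigma_{min}(A-\lambda I)\le\frac{\beta}{880M^2m^2(m+1)}\right\}.$$

*Suppose that every point of $\partial\Lambda$ is within distance $1/(440Mm^2)$ of $\Sigma$. Let $b$ be uniformly distributed on the unit sphere of $\mathbb C^N$. Then, with probability at least $1-\delta$, (A2) holds with the constant $4(m+1)/\beta$.*

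*Proof.* Let $\deg p\le m$. By (3.3) and the density assumption, $\|p\|_\Lambda\le2\|p\|_\Sigma$. In particular, $\Sigma$ has at least $m+1$ points. Choose $\lambda_0,\dots,\lambda_m\in\Sigma$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on $\Sigma$, so

$$\|p\|_\Lambda\le2(m+1)\max_i|p(\lambda_i)|.$$

Let $y_i$ be a unit left singular vector for $\sigma_{min}(A-\lambda_iI)$. The event $|y_i^*b|<\beta$ has probability at most $N\beta^2$. With probability at least $1-\delta$, none of these events occurs. Then the identity $p(\lambda_i)I=p(A)-(A-\lambda_iI)p[A,\lambda_i]$, together with (A1) and (3.3), gives

$$\beta|p(\lambda_i)|\le\|p(A)b\|+\frac{\beta}{4(m+1)}\|p\|_\Lambda.$$

Combining the two displayed inequalities completes the proof. □

The proposition applies to normal matrices whose eigenvalues lie in $\Lambda$ and are sufficiently dense along $\partial\Lambda$.

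It also applies to the nonnormal triangular Toeplitz matrices $A=a(J)$. Here $J$ is the nilpotent Jordan block and $a$ is a nonconstant polynomial. Take for $\Lambda$ the image of the closed unit disk under $a$, with its holes filled, and suppose $0\notin\Lambda$. Then (A1) follows from von Neumann's inequality. For $|w|<1$ we have $\sigma_{min}(A-a(w)I)\le|w|^N\max_{|\zeta|\le1}|a'(\zeta)|$. The density condition therefore holds once $N\ge C_an^2\log(2n/\delta)$, where $C_a$ depends only on $a$.

## 5. Attainable accuracy.

We write $X\lesssim Y$ if $X\le(MN)^CY$, and $X\asymp Y$ if also $Y\lesssim X$. Throughout this section we assume $\varepsilon\le(MN)^{-C_0}$ for a sufficiently large absolute constant $C_0$.

### 5.1. The computed basis.

Rounding errors may change the span of an ill-conditioned basis completely. Their effect on each individual linear combination is nevertheless controlled by $K$.

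**LEMMA 5.1.** *Assume (G), (A1) and (B1), and let $q=\sum_{i\le j}t_i\phi_i$ with $j<n$. For any vectors $f_i$ in the recurrence in (4.2),*

$$\Big\|q(A)b-\sum_{i\le j}t_i\bar z_i\Big\|\le220M^3n^2\|q\|_K\sum_{i=1}^j\|f_i\|. \tag{5.1}$$

*If (B2) and the error bound in (4.2) also hold, then*

$$\|f_j\|\lesssim\varepsilon,\qquad\|\bar z_j-z_j\|\lesssim\varepsilon,\qquad\|\bar z_j\|\le2M^2. \tag{5.2}$$

*Proof.* Define linear maps on polynomials by $\mathcal Z\phi_i=\bar z_i$ and $\mathcal F\phi_{i-1}=f_i$. By (4.1) and (4.2), $A\mathcal Zp-\mathcal Z(\zeta p)=\mathcal Fp$ whenever $\deg p<n-1$. Telescoping gives

$$A^kb-\mathcal Z\zeta^k=\sum_{l=0}^{k-1}A^{k-1-l}\mathcal F\zeta^l,\qquad k<n.$$

The sum $\sum_l\xi^{k-1-l}\zeta^l$ is the divided difference of $\zeta^k$. Expand $q[\zeta,\xi]=\sum_{i=1}^j\psi_i(\xi)\phi_{i-1}(\zeta)$, with polynomials $\psi_i$. By linearity,

$$q(A)b-\mathcal Zq=\sum_{i=1}^j\psi_i(A)f_i.$$

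For $\xi\in K$, (B1) and (3.3) give $|\psi_i(\xi)|\le220M^2n^2\|q\|_K$. Now (A1) proves (5.1).

Under (B2) we have $\|z_j\|\le M^2$ and $|h_{ij}|\le M\|\zeta\phi_{j-1}\|_K\le M^3$. Suppose that $\|\bar z_i\|\le2M^2$ for $i<j$. Then $\|f_i\|\le4nM^5\nu\varepsilon$ for $i\le j$. Applying (5.1) to $q=\phi_j$ gives $\|\bar z_j-z_j\|\le880M^9n^4\nu\varepsilon\le1$. This proves (5.2) by induction. □

### 5.2. Upper and lower bounds.

We can now prove the main result.

**THEOREM 5.2.** *Assume (G), (A1), (B1) and (B2), and let $\bar Z_n=[\bar z_0,\dots,\bar z_{n-1}]$ satisfy (4.2).*

(a) *The vector $\bar x_n$ computed from $\bar Z_n$ by the damped LS problem (2.1) satisfies*

$$\|b-A\bar x_n\|\lesssim\varepsilon^{\Phi(n/L)}. \tag{5.3}$$

(b) *Assume also (A2). Then there is a unitary $Q$ with $Qb=b$ such that $A'=Q^*AQ$ satisfies $\|(A'-A)\bar z_j\|\le\varepsilon\|A\|\|\bar z_j\|$ for all $j<n$, while every vector $y$ satisfies*

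$$\max\{\|b-Ay\|,\ \|b-A'y\|\}\gtrsim\varepsilon^{\Phi(n/L)}\ge\varepsilon^\omega. \tag{5.4}$$

*Proof.* (a) Let $p$ attain the minimum in (3.1), and write $q=(1-p)/\zeta=\sum_{j<n}t_j\phi_j$. By (B1) and (3.3) with $\xi=0$,

$$\|t\|\lesssim\|q\|_K\lesssim\|p\|_K+1\le E_n/\varepsilon.$$

Lemma 5.1, (A1) and (4.3) give

$$\|b-A\bar Z_nt\|\le\|p(A)b\|+\|A\|\,\|q(A)b-\bar Z_nt\|\lesssim\|p\|_\Lambda+\varepsilon\|q\|_K\lesssim E_n.$$

Also $\mu\|Dt\|\lesssim\varepsilon\|t\|\lesssim E_n$. Theorems 2.1 and 3.3 now give (5.3).

(b) Apply Theorem 2.2 to $\bar Z_n$ with $\gamma=1/2$. By (4.3) it suffices to prove

$$d\gtrsim\varepsilon^{\Phi(n/L)}. \tag{5.5}$$

Let $\alpha,t$ attain the minimum in (2.4). Then $\|t\|\le d/\varepsilon$, and so $\|x-\alpha b\|\lesssim d/\varepsilon$. On the other hand, (A2), the Bernstein–Walsh inequality and (3.2) give

$$\|x-\alpha b\|\gtrsim\|(I-\alpha A)b\|\gtrsim\|1-\alpha\zeta\|_\Lambda\ge e^{-g_\Lambda(0)}\gtrsim1.$$

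Consequently $\varepsilon\lesssim d$, and $|\alpha|\le\|x\|+\|x-\alpha b\|\lesssim d/\varepsilon$.

By (A2), (B2) and (5.2), $\|\bar z_j\|\ge M^{-2}/2$. Associate with the columns of $Y$ the polynomials

$$\frac{\phi_j}{\|\bar z_j\|}\qquad\text{and}\qquad\frac{\zeta\phi_j}{\|A\|\|\bar z_j\|}.$$

Each of them is $\lesssim1$ on $K$. Evaluated at $A$ and applied to $b$, each reproduces its column with an error $\lesssim\varepsilon$. Combining them with the coefficients $t$ and adding $\alpha$, we obtain a polynomial $q$ of degree at most $n$ with

$$\|x-q(A)b\|\lesssim d,\qquad\|q\|_K\lesssim d/\varepsilon.$$

For $p=1-\zeta q\in\mathcal P_{n+1}$, this and (A2) yield $\|p\|_\Lambda+\varepsilon\|p\|_K\lesssim d$. Hence $E_{n+1}\lesssim d$. Theorem 3.3 and (3.9) give (5.5). The last inequality in (5.4) follows from Theorem 3.4. □

In part (b) the vectors $A\bar z_j$ are $\varepsilon$-accurate products for both $A$ and $A'$. A method that receives them returns the same $y$ for both matrices, and so it cannot beat (5.4) on both. This remains true if all orthogonalizations and LS solves are exact, and if $y$ is allowed to lie outside the computed subspace. For the bases considered here, it proves the conclusion of [18] in a strong form. A restart uses products with new vectors and is not subject to this bound.

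Part (a) uses (B2) only to bound $\|f_j\|$ and $\|\bar z_j\|$. It therefore also holds for adaptive recurrences, such as truncated Arnoldi, provided that $\|\bar z_j\|\le M$, $|h_{ij}|\le M$, and the computed coefficients satisfy (B1).

The lower bound does not rely on adversarial errors.

**THEOREM 5.3.** *Assume (G), (A1), (A2), (B1) and (B2). Suppose that each of the $n$ products is returned with an independent complex Gaussian error of mean zero and covariance $\varepsilon^2I/N$, and that the recurrence is otherwise exact. Then there is a unitary $Q$ with $Qb=b$ that has the following property. For every method that computes its answer from $b$ and the returned products, the residual norm is $\gtrsim\varepsilon^{\Phi(n/L)}$ with probability at least $1/4$ for at least one of the matrices $A$ and $Q^*AQ$.*

*Proof.* Apply Theorem 2.2 to the exact basis $Z_n$, for which (5.5) holds. In the random run with $A$, (5.1) gives $\mathbb E\|\bar z_j-z_j\|^2\lesssim\varepsilon^2$. By the chain rule and (2.5), the relative entropy of the run with $A$ with respect to the run with $A'$ is

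$$\frac N{\varepsilon^2}\sum_{j<n}\mathbb E\|(A'-A)\bar z_j\|^2\le\frac{2N}{\varepsilon^2}\sum_{j<n}\left(\|(A'-A)z_j\|^2+\|A'-A\|^2\,\mathbb E\|\bar z_j-z_j\|^2\right)\lesssim\gamma^2.$$

Choose $\gamma\gtrsim1$ so that this is at most $1/2$. By Pinsker's inequality, the two runs have total variation distance at most $1/2$. By (2.6), no answer has residual norm below $\gamma d/(2\|A^{-1}\|)$ for both matrices. The two probabilities of getting below this level therefore add up to at most $3/2$. □

Theorems 3.4 and 5.2 together give the final accuracy.

**COROLLARY 5.4.** *Fix $\Lambda$ and $K$. Let $\varepsilon\to0$ along a family of problems and step numbers $n$ that satisfy all assumptions of Theorem 5.2, with $\log(MN)=o(L)$.*

(i) *No method that knows $A$ only through normwise $\varepsilon$-accurate products with the basis vectors can guarantee a residual norm below $\varepsilon^{\omega+o(1)}$.*

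(ii) *For every $\omega'<\omega$ there is a $\tau$ such that $\|b-A\bar x_n\|\le\varepsilon^{\omega'}$ whenever $n\ge\tau L$ and $\varepsilon$ is small enough.*

### 5.3. The condition number of the basis, and examples.

Under the assumptions of Theorem 5.2(b), every $q=\sum t_j\phi_j$ satisfies $\|Z_nt\|\asymp\|q\|_\Lambda$ and $\|t\|\asymp\|q\|_K$. The Bernstein–Walsh inequality, and Lemma 3.2 applied to multiples of $g_\Lambda$, then give for the exact quantities

$$\kappa(Z_n)\asymp e^{nG},\qquad\|r_n\|\asymp e^{-ng_\Lambda(0)}. \tag{5.6}$$

By (3.7), the exact rate is maintained until $\|r_n\|$ reaches $\varepsilon$ or $\kappa(Z_n)$ reaches $1/\varepsilon$, and no longer. On the scale of exponents, the basis thus causes neither delay nor loss of accuracy if and only if $G\le g_\Lambda(0)$. This means that $\kappa(Z_n)\|r_n\|$ does not grow exponentially. For comparison, the basis of simpler GMRES satisfies $1\le\kappa(Z_{n+1})\|r_n\|\le2$ [18, Section 3].

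Once $\kappa(Z_n)$ has reached $1/\varepsilon$, the singular values of the basis no longer determine what happens.

*Example 1: equal singular values, different accuracy.* Let $A$ be diagonal, with the $N\ge n+2$ Chebyshev nodes of $\Lambda=[1,9]$ as eigenvalues, and let $b=N^{-1/2}(1,\dots,1)^T$. Gauss–Chebyshev quadrature gives (A2) with the constant $\sqrt{2n+3}$. Consider the two bases

$$z_j=(A/9)^jb\qquad\text{and}\qquad z_j'=((10I-A)/9)^jb.$$

The basis matrices differ by a permutation of the rows. They have the same singular values for every $n$, and $G=\operatorname{arcosh}(7/2)$, $g_\Lambda(0)=\log2$. For both bases, a bound of the form $\|r_n\|+\varepsilon\kappa(Z_n)$ certifies only the exponent $g_\Lambda(0)/(g_\Lambda(0)+G)\approx0.26$.

For the first basis $K=\{|\zeta|\le9\}$, and formula (5.7) below gives $\omega=\frac4\pi\arctan\frac13\approx0.41$. For the second basis $K=\{|\zeta-10|\le9\}$ excludes the origin. Hence $\omega=1$, and this exponent is reached once $n\ge L/\log(10/9)$.

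*Example 2: the monomial basis.* Let $\Lambda=[a,1]$ with $0<a<1$. Then $\Omega$ is the unit disk with a radial slit, and the classical formula for its harmonic measure gives

$$\omega=\frac4\pi\arctan\sqrt a. \tag{5.7}$$

By Beurling's projection theorem [11, Section III.9], this value is an upper bound on $\omega$ for every connected $\Lambda$ with $\min_\Lambda|\zeta|/\max_\Lambda|\zeta|=a$.

*Example 3: an inexact Chebyshev interval.* Let $\Lambda=[a,1]$ again, and use the Chebyshev basis of $[0,\lambda]$. If $\lambda\ge1$, then $K$ is a segment and $\omega=1$, however much the largest eigenvalue is overestimated. If $\lambda=1-\delta$ with $a<\delta<1$, then $K$ is an ellipse that contains the disk $|\zeta|\le\delta$. Comparison with the slit disk gives

$$\omega\le\frac4\pi\arctan\sqrt{a/\delta}.$$

For $a=10^{-4}$, an underestimate by one percent reduces $\omega$ from $1$ to less than $0.13$.

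*Example 4: Newton shifts.* Suppose that $\prod_{i=1}^s(1-\zeta/\theta_i)$ has modulus at most one on $\Lambda$. Then the origin is not interior to the lemniscate $K$, so $\omega=1$. Shifts with this property allow the full exponent even if they approximate the spectrum poorly.

## 6. Conclusions.

For the polynomial bases and linear systems of Section 4, the attainable accuracy of an MR method is determined by the position of the origin relative to the sets $\Lambda$ and $K$. The condition number of the basis determines the step at which the exact rate of convergence is lost. An obstacle problem describes the subsequent convergence, and a harmonic measure gives the final number of digits. Damping at the rounding level attains these limits, and no processing of the same normwise accurate products improves their exponents.

Several questions remain open. Our upper bound does not cover the undamped problem (1.2). For adaptive bases that violate (B2) we obtain only the upper bound in terms of $\Phi$. Finally, (G) and (A2) exclude superlinear convergence caused by isolated eigenvalues.

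## 7. Appendix.

For the Newton basis, the implementation analyzed in Theorem 5.2(a) is as follows.

1. Set $z_0=b$ and choose $\mu$ as in Section 2.
2. For $j=1,\dots,n-1$, compute $y_{j-1}=Az_{j-1}$ and $w=y_{j-1}-\theta_jz_{j-1}$, and set $z_j=w/\|w\|$. If $w=0$, set $n=j$ and go to step 4.
3. Compute $y_{n-1}=Az_{n-1}$.
4. Solve by Householder QR
$$\begin{bmatrix}y_0,\dots,y_{n-1}\\ \mu I\end{bmatrix}t\approx\begin{bmatrix}b\\0\end{bmatrix}.$$
5. Return $x_n=[z_0,\dots,z_{n-1}]\,t$.
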